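# Feasible Action Search for Bandit Linear Programs at the Optimal Safety Cost Θ̃(log²(1/q)/γ)

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe bandit method cannot start until a safe action has been found, and finding one requires violating constraints. For $m$ unknown linear constraints in $\mathbb R^d$, Gangrade et al. (2025) bounded the total violation of this 'feasible action search' (FAS) by $\widetilde O(d^3/M_*)$, where $M_*$ is the optimal safety margin. We show that the cost is governed by the rarity of safe actions rather than by the dimension, and we determine its rate.

Suppose that a fraction $q$ of a convex domain, measured by volume or by any known log-concave law, has margin at least $\gamma$. Our learner, FASE, certifies a $(1-\varepsilon)\gamma$-safe action in $\widetilde O(\log^2(1/q)/\varepsilon^2\gamma^2)$ rounds, at safety cost $\widetilde O(\log^2(1/q)/\gamma)$. Both $d$ and $m$ enter only through logarithms. For affine constraints, small $\gamma$ and $\log(1/q)$ up to the dimension, this cost is minimax optimal on *every* domain. As consequences, homogeneous programs over the ball have safety cost $\widetilde O(m^{3/2}\sqrt d/M_*)$, and safe linear bandits admit $\widetilde O(\log(1/q)\sqrt T/\gamma)$ regret against the best safe actions of mass $q$, at bounded risk.

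The rate comes from a random hierarchy of subspaces and finite sets, in which dimension times entropy is $\widetilde O(\log^2(1/q))$ at every level. FASE is not computationally efficient. A polynomial-time variant attains larger powers of $\log(1/q)$.

## 1. Introduction

In a *safe linear bandit* (SLB), a learner tries to solve $\max_{a\in\mathcal A}\{\theta_*^\top a:\Phi_*a\ge0\}$ from noisy measurements of the rewards and constraint values of the actions it plays. Methods that never violate the constraints must be given a safe action at the outset. Gangrade et al. (2025) observed that this assumption hides a cost, and introduced *feasible action search* to account for it. Their Thompson sampling method, FAST, finds an action whose margin $M(a):=\min_i(\Phi_*a)^i$ is comparable to $M_*:=\max_aM(a)$, with total violation $\widetilde O(d^3/M_*)$.

This cost does not grow with the horizon, but it is prohibitive for a system with thousands of parameters. Worst-case instances force a factor of $d^2$, so little can be gained in terms of $d$ and $M_*$ alone. In those instances, however, the safe actions occupy an $e^{-\Omega(d)}$ fraction of the domain. If one action in a billion is safe, is the dimension still the right measure of difficulty?

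Concretely, fix a known log-concave law $\nu$ on $\mathcal A$, such as the uniform law. Let $M_q$ be the largest $\gamma$ with $\nu(M\ge\gamma)\ge q$, and let $k\asymp\log(1/q)$. Drawing about $1/q$ actions from $\nu$, and running standard elimination on them, costs $\widetilde O(\min(1/q,\,dk)/M_q)$. This is either exponential in $k$ or polynomial in $d$. We show that neither is needed.

**Our Contributions.** For any log-concave $\nu$, the quantity $k$ takes the place of $d$ in the optimal rates, with the same exponent.

- *Optimal search.* FASE stops in $\widetilde O(k^2/\varepsilon^2M_q^2)$ rounds at safety cost $\widetilde O(k^2/M_q)$ (Theorem 8). We give a matching lower bound on the cost for every $\nu$, and on the stopping time for boxes (Theorem 9).
- *The original FAS problem.* Without knowing $q$, one can detect infeasibility or reach margin $(1-\varepsilon)M_*$. In the feasible case the cost is $\widetilde O(\min\{d^2/M_*,\inf_qk^2/M_q\})$ (Theorem 11). On the unit ball this is $\widetilde O(m^{3/2}\sqrt d/M_*)$, and the factor $\sqrt d$ is necessary (Corollary 12).
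- *Regret.* Without a known safe action, SLBs admit $\widetilde O(k\sqrt T/M_q)$ regret against the best safe actions of mass $q$, at risk $\widetilde O(k^2/M_q)$ (Theorem 13).

**Technical Novelty.** The natural way to remove the dimension is to search a random subspace. This cannot give the right exponent through a dimension-based bound. For some $\nu$, a subspace needs dimension $\Omega(k^2)$ to meet the safe set (§3.3), and the resulting bound is of order $k^4$. The obstruction is that a log-concave law can have exponential tails, so the safe set may lie $k$ standard deviations from the mean, rather than $\sqrt k$.

We use the fact that such remote locations are few. The centroid of any convex set of mass $e^{-k}$ splits into pieces indexed by $r=1,2,4,\dots,k$, plus a remainder of length $\widetilde O(\sqrt k)$. Piece $r$ has length $\widetilde O(k/\sqrt r)$ and takes only $e^{O(r)}$ values. We sketch it into its own random subspace, of dimension $\widetilde O(k^2/r)$. The cost of estimating a linear function on a finite set scales with its dimension times its log-cardinality, and this product is $\widetilde O(k^2)$ for every $r$.

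The pieces cannot be explored separately, because changing one of them alone may violate the constraints badly. We therefore estimate along chains of actions that have all survived elimination. This makes the safety cost scale as $1/M_q$ rather than $1/M_q^2$.

### 1.1. Related Work

**Feasibility Testing and Search.** The problem, the safety cost, and the use of FAS to seed an SLB method are due to Gangrade et al. (2025), and we adopt their multiplicative stopping rule. They note that the intractable test of Gangrade et al. (2024) can be adapted to search in $\widetilde O(d^2/\varepsilon^2M_*^2)$ rounds. Das et al. (2026) study the identification of safe near-optimal policies over finitely many arms, without charging for unsafe exploration.

**Best Arm Identification.** Phased elimination with optimal design is standard (Fiez et al., 2019; Lattimore & Szepesvári, 2020, Ch. 22). Katz-Samuels et al. (2020) and Maiti et al. (2026) replace union bounds by Gaussian widths. These works compete with the best action, which requires order $d^2$ samples on balls and cubes.

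**Quantile Benchmarks.** Chaudhuri et al. (2009) introduced quantile regret under full information. In unstructured bandits, reaching the top $q$-fraction takes a number of samples proportional to $1/q$ (Aziz et al., 2018).

**Random Embeddings.** Optimisation in a random subspace is studied by Wang et al. (2016) under low effective dimension, and by Cartis et al. (2021) through conic integral geometry. The question of when a random subspace meets a convex set goes back to Gordon (1988).

**Log-Concave Geometry.** We rely on the slicing theorem (Klartag & Lehec, 2025) and on Gaussian comparison inequalities (Eldan & Lehec, 2014; Bizeul & Klartag, 2025). Our covering bound, Lemma 6, is of the kind predicted by the generalised Sudakov conjectures of Latała (2014) and Mendelson et al. (2019). Bednorz et al. (2026) prove the primal conjecture for unconditional laws. We need a bound for all log-concave laws but can afford a logarithmic loss, and we include a direct proof.

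**Low-Regret SLBs.** Given an action of margin $g$, zero risk is compatible with regret $\widetilde O(d\sqrt T/g)$, or $\widetilde O(\sqrt{d^3T}/g)$ for efficient methods (Pacchiano et al., 2024; Gangrade & Saligrama, 2025). We borrow from this literature the device of scaling actions towards a safe point (e.g. Hutchinson et al., 2024).

## 2. Problem Definition and Background

**Notation.** $\|\cdot\|$ is the Euclidean norm, $P_W$ is the orthogonal projection onto $W$, $h$ is differential entropy, and $x_+=\max(x,0)$. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides powers of the logarithms of $d,m,k,T,1/\delta,1/\varepsilon$ and inverse margins. It never hides a power of $k$.

**Setup.** The domain $\mathcal A\subset\mathbb R^d$ is known, compact and convex. The parameters $\theta_*\in\mathbb R^d$ and $\Phi_*\in\mathbb R^{m\times d}$ are unknown. Affine constraints are encoded by a coordinate that is constant on $\mathcal A$. In round $t$ the learner plays $a_t\in\mathcal A$, and observes $\theta_*^\top a_t+w_t^R$ and $\Phi_*a_t+w_t^S$. The *safety cost*, or risk, is

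$$\mathbf S_t:=\sum_{s\le t}(-M(a_s))_+.$$

A FAS learner stops at a time $\tau$. It is $(\varepsilon,\delta)$-*reliable* if the following holds with probability at least $1-\delta$. When $M_*<0$, it declares infeasibility. When $M_*>0$, it returns $(a_{\mathsf{out}},M_{\mathsf{out}})$ with $M(a_{\mathsf{out}})\ge M_{\mathsf{out}}\ge(1-\varepsilon)M_*$. Throughout, $\varepsilon,\delta\in(0,1)$.

**Quantile margins.** A *reference law* is a known probability measure $\nu$ on $\mathcal A$ that has a log-concave density on an affine subspace of some dimension $n\ge1$. For $q\in(0,1)$, set

$$M_q:=\max\{\gamma:\nu(M\ge\gamma)\ge q\}.$$

Let $k=2^J$ be the least power of two that is at least $\max(1,\log(1/q))$. Then $k\le2\log(e/q)$. The law $\nu$ only measures sets of actions, and all guarantees hold for each fixed $\Phi_*$.

**Standard Assumptions.** The domain, $\theta_*$, and the rows of $\Phi_*$ lie in the unit ball. Each noise coordinate is centred and 1-subGaussian, conditionally on the past and on $a_t$.

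### 2.1. Background

A law is *isotropic* if it is centred with identity covariance. A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use two deep results.

**Lemma 1.** (Klartag & Lehec, 2025) *There is a universal $\kappa\ge1$ such that every log-concave density $f$ on $\mathbb R^n$ with covariance $\Sigma$ satisfies $\sup f\le\kappa^n/\sqrt{\det\Sigma}$.*

**Lemma 2.** (Eldan & Lehec, 2014; Bizeul & Klartag, 2025, Cor. 1.6) *Let $X$ be centred and log-concave on $\mathbb R^n$, $n\le d$, with covariance $\Sigma$. Let $G$ be standard Gaussian, and set $\Lambda:=C\log(2d)$. For every gauge $p$,*

$$\Lambda^{-1}\mathbb Ep(\Sigma^{1/2}G)\le\mathbb Ep(X)\le\Lambda\,\mathbb Ep(\Sigma^{1/2}G).$$

We fix the constant $\alpha:=e\kappa\sqrt{2\pi e}$. We also use the following classical facts (see, e.g., Brazitikos et al., 2014, for log-concavity).

- Marginals of log-concave laws are log-concave.
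- An isotropic log-concave scalar $X$ satisfies $\mathbb Ee^{X/C}\le2$.
- A density on the line equal to $e^{-\beta x^2/2}$ times a log-concave function has variance at most $1/\beta$ (Brascamp–Lieb).
- Gaussians maximise entropy for a given covariance, and $\mathbb Ep(\Sigma^{1/2}G)$ is nondecreasing in $\Sigma$.
- $\mathbb E_Qf\le\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^f$ (Donsker–Varadhan).

## 3. Feasible Action Search via Scaffold Elimination

FASE restricts play to a structured subset of $\mathcal A$ that we call a scaffold. In §3.1 and §3.2, we show that the cost of searching a scaffold is controlled by one number, its complexity. In §3.3, we construct a random scaffold of complexity $\widetilde O(k^2)$ that meets any given convex set of mass $q$. The main bounds follow in §3.4 and §3.5.

### 3.1. Scaffolds and Chained Estimation

**Definition 3.** *A scaffold of depth $J$ consists of a centre $o\in\mathbb R^d$, subspaces $F_0\supset\dots\supset F_{J+1}$, and finite sets $\mathcal N_j\subset F_j$ for $0\le j\le J$. A node is an address $(z_0,\dots,z_J)\in\prod_j\mathcal N_j$ together with an action*

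$$a\in\mathcal A\cap(o+z_0+\dots+z_J+F_{J+1}).$$

*We require that a node exists. The complexity of the scaffold is*

$$K:=\max\Big\{(1+\dim F_{J+1})^2,\ \max_{j\le J}\,(1+\dim F_j)\Big(1+\sum_{i\le j}\log|\mathcal N_i|\Big)\Big\}.$$

We refer to a node by its action, although one action with two addresses counts as two nodes. The *trivial scaffold* has $J=0$, $\mathcal N_0=\{0\}$ and $F_0=F_1=\mathbb R^d$. Its nodes are all of $\mathcal A$, and its complexity is $(d+1)^2$.

The useful property of a scaffold is that any set of its nodes can be evaluated without playing outside that set.

**Lemma 4.** *Let $\mathcal Z$ be a nonempty set of nodes, let $v,\xi\in(0,1]$, and put $\iota:=\log(2(m+1)(J+3)/\xi)$. There is a procedure $\mathrm{Estimate}(\mathcal Z,v,\xi)$ that plays only actions in $\mathcal Z$, for at least $v^{-2}$ and at most $C(J+3)^3K\iota/v^2$ rounds. It returns maps $\hat r:\mathcal Z\to\mathbb R$ and $\hat\phi:\mathcal Z\to\mathbb R^m$, affine on each address, such that with probability at least $1-\xi$,*

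$$\forall a\in\mathcal Z,\qquad|\hat r(a)-\theta_*^\top a|\le v,\qquad\|\hat\phi(a)-\Phi_*a\|_\infty\le v.$$

The proof (§A.1) picks a representative in $\mathcal Z$ for each address prefix, and writes each node as a telescoping sum of differences of representatives. Short prefixes give few differences in a large subspace, and long prefixes give many differences in a small one.

### 3.2. The Design of FASE

**Algorithm 1** Feasible Action Search via Scaffold Elimination (FASE)

> **Input:** a scaffold, and $\varepsilon,\delta\in(0,1)$.
>
> **Initialise:** $\mathcal Z\leftarrow$ all nodes.
>
> **For** phases $\ell=0,1,2,\dots$, with $v=2^{-\ell}$:
>
> 1. Run $\mathrm{Estimate}(\mathcal Z,v,\frac{\delta}{(\ell+1)(\ell+2)})$, and set $\hat M(a)\leftarrow\min_i\hat\phi^i(a)$.
> 2. Pick $\hat a\in\arg\max_{\mathcal Z}\hat M$. Set $L\leftarrow\hat M(\hat a)-v$ and $U\leftarrow\hat M(\hat a)+v$.
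> 3. If $U<0$, **return** "no safe node".
> 4. If $L>0$ and $L\ge(1-\varepsilon)U$, **return** $(\hat a,L)$.
> 5. Set $\mathcal Z\leftarrow\{a\in\mathcal Z:\hat M(a)\ge\hat M(\hat a)-2v\}$.

The set $\mathcal Z$ is always a finite union of compact sets on which $\hat M$ is continuous, so $\hat a$ exists.

**Lemma 5.** *Let $\bar M$ be the largest margin of a node. With probability at least $1-\delta$, the following hold.*

1. *In every phase, $L\le M(\hat a)\le\bar M\le U$.*
2. *At the start of the phase with accuracy $v$, every $a\in\mathcal Z$ has $M(a)\ge\bar M_+-8v$.*
3. *If $\bar M>0$, FASE returns an action by the first phase with $v\le\varepsilon\bar M/2$. If $\bar M<0$, it returns "no safe node" by the first phase with $v<|\bar M|/2$.*

*Proof.* By Lemma 4 and a union bound, we may assume $|\hat M-M|\le v$ on $\mathcal Z$ in every phase. A node of margin $\bar M$ has estimate at least $\bar M-v\ge\hat M(\hat a)-2v$, so it is never deleted. This gives the first claim.

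If a phase ends without returning, then $U\ge\bar M_+$, and each survivor has margin at least $\hat M(\hat a)-3v=U-4v$. Since $v$ then halves, the second claim follows. It also holds in the first phase, because $|M|\le1$.

Finally, if $2v\le\varepsilon\bar M$, then $L=U-2v\ge(1-\varepsilon)U>0$. If $2v<-\bar M$, then $U\le\bar M+2v<0$. The first claim excludes a return of the wrong kind. □

### 3.3. Choosing an Effective Scaffold

**One subspace is not enough.** Let $4\le k\le\sqrt d$. Take independent unit-variance Laplace coordinates, conditioned on the ball $\|x\|\le2\sqrt d$, which serves as the domain after rescaling. Let $\mathcal S_i$ be the part of the ball where $x^i\ge k/3$. Requiring $x^i\in[k/3,k/3+1]$ and $\sum_{j\ne i}(x^j)^2\le2d$ shows that $\mathcal S_i$ has mass at least $e^{-k}$. A subspace $E$ that meets $\mathcal S_i$ has $\|P_Ee_i\|^2\ge k^2/36d$. These squared norms sum to $\dim E$, so meeting half of the $\mathcal S_i$ requires $\dim E\ge k^2/72$.

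In this example the distant safe sets lie along only $d$ directions. The next lemma shows that something similar is true of every log-concave law. For isotropic $\nu$, define

$$\mathcal C_r:=\{\mathbb E_QX:\mathrm{KL}(Q\|\nu)\le r\}.$$

If $\nu(\mathcal S)\ge e^{-k}$, then the mean of $\nu(\cdot\,|\,\mathcal S)$ lies in $\mathcal C_k$.

**Lemma 6.** *Let $\nu$ be isotropic, log-concave and compactly supported on $\mathbb R^n$, with $n\le d$. For $r\ge1$, the set $\mathcal C_r$ can be covered by at most $e^{6r}$ Euclidean balls of radius $C\Lambda\sqrt r$.*

The proof (§A.2) first shows that each $b\in\mathcal C_r$ is the mean of a log-concave law with *bounded covariance* and divergence at most $2r$ from $\nu$. For well-separated means, these laws put half of their mass on disjoint sets, so there cannot be many of them.

Applying Lemma 6 at each dyadic scale, and sketching the increments, yields our main construction (§A.3).

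**Theorem 7.** *For every reference law $\nu$, every $k=2^J$ and every $\delta$, there is a random scaffold of depth $J$ and complexity*

$$K\le Ck^2\Lambda^8(J+2)^2\log^2(2/\delta)=\widetilde O(k^2)$$

*with the following property. For each closed convex $\mathcal S\subset\mathcal A$ with $\nu(\mathcal S)\ge e^{-k}$, some node lies in $\mathcal S$ with probability at least $1-\delta$.*

### 3.4. Stopping Time and Safety Cost Bounds

**Theorem 8.** *Suppose that $M_q>0$. Run FASE on the scaffold of Theorem 7, using confidence parameter $\delta/2$ for both. With probability at least $1-\delta$, its output satisfies $M(a_{\mathsf{out}})\ge M_{\mathsf{out}}\ge(1-\varepsilon)M_q$, and*

$$\tau=\widetilde O\left(\frac{\log^2(e/q)}{\varepsilon^2M_q^2}\right),\qquad\mathbf S_\tau=\widetilde O\left(\frac{\log^2(e/q)}{M_q}\right).$$

*The bound on $\mathbf S_\tau$ does not depend on $\varepsilon$.*

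*Proof.* The set $\{M\ge M_q\}$ is closed and convex, and has mass at least $e^{-k}$. By Theorem 7, $\bar M\ge M_q$ with probability at least $1-\delta/2$. Work on this event and on that of Lemma 5.

The output is valid because $M(\hat a)\ge L\ge(1-\varepsilon)U\ge(1-\varepsilon)\bar M$. The phase with accuracy $v$ lasts $\widetilde O(k^2/v^2)$ rounds, and every executed phase has $v>\varepsilon M_q/4$. Each round of that phase costs at most $8v$, and costs nothing once $8v\le M_q$. Summing over the phases gives both bounds. □

For the converse, say that a learner *succeeds* if it stops and returns an action with nonnegative margin. The learner may know $\nu$, $q$ and $\gamma$.

**Theorem 9.** *Let the noise be standard Gaussian.*

*(a) Let $\mathcal A$ be any domain with a nonzero constant coordinate. Let $\nu$ be any reference law of dimension $n$, and let $C\le\log(1/q)\le n$. There is a $\gamma_0(\mathcal A,\nu)>0$ such that the following holds for $\gamma\le\gamma_0$. Every learner has an instance with $M_q\ge\gamma$ and $m=O(k)$ on which, with probability at least $1/10$, it fails or incurs*

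$$\mathbf S_\tau\ge\frac{k^2}{C\gamma\log^2k}.$$

*(b) Let $C\le\log(1/q)\le d$ and $\gamma\le1/8$. There is a box in $\mathbb R^d$, with uniform $\nu$, on which the conclusion of (a) holds with $m=1$ and $\mathbf S_\tau\ge k^2/C\gamma$. It also holds with $\tau\ge k^2/C\gamma^2$ in place of the cost bound.*

The proof (§A.5) applies Assouad's classical method to a cube that is carved out of the domain by additional constraints.

**On tightness.** In the range of Theorem 9(a), the minimax safety cost is $\widetilde\Theta(\log^2(1/q)/\gamma)$, whatever the shape of the domain. Theorem 8 also contains the worst-case rate. The set $(1-M_*/4)a_*+(M_*/4)\mathcal A$, where $M(a_*)=M_*$, has margin at least $M_*/2$ and relative volume at least $(M_*/4)^d$. This gives cost $\widetilde O(d^2/M_*)$.

**The role of log-concavity.** Some condition on $\nu$ is needed. The uniform law on the vertices of a simplex yields a bandit with $1/q$ unrelated arms.

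**Computational Costs.** Our scaffold has up to $e^{\widetilde O(k)}$ addresses, and we do not know how to build or search it in polynomial time. An efficient alternative omits the nets in §A.3 and sketches the whole centroid at once. The same proof then gives a single random affine subspace of dimension $\widetilde O(k^2)$, computed from the mean and covariance of $\nu$. Running FAST on its intersection with $\mathcal A$ costs $\widetilde O(k^6/M_q)$ for $\varepsilon=1/2$. For uniform laws on boxes and ellipsoids, which are subGaussian, the centroid has norm $O(\sqrt k)$, and this cost improves to $\widetilde O(k^3/M_q)$.

### 3.5. Reaching the Optimal Margin with Unknown $q$

Once one strictly safe action is known, the remaining exploration can be made safe.

**Lemma 10.** *Suppose that $M(a_{\mathsf{safe}})\ge g>0$. Put $\lambda:=8v/(g+8v)$ and $\bar a:=(1-\lambda)a+\lambda a_{\mathsf{safe}}$. The estimates of Lemma 4 can be obtained by playing $a_{\mathsf{safe}}$ for $\widetilde O(g^{-2})$ rounds, and actions $\bar a$ with $a\in\mathcal Z$ for $\widetilde O(K(v^{-2}+g^{-2}))$ rounds. If $M(a)\ge-8v$, then $\bar a$ is safe.*

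We run FASE for all dyadic $k$, always executing the phase with the smallest cost bound. The first certified action then serves as $a_{\mathsf{safe}}$ for a search of all of $\mathcal A$. For feasible instances, define

$$\mathfrak C:=\min\Big\{\frac{d^2}{M_*},\ \inf_{q:M_q>0}\frac{\log^2(e/q)}{M_q}\Big\}.$$

**Theorem 11.** *For every reference law there is an $(\varepsilon,\delta)$-reliable learner for which the following holds with probability at least $1-\delta$. If $M_*>0$, then*

$$\mathbf S_\tau=\widetilde O(\mathfrak C),\qquad\tau=\widetilde O\big(d^2\mathfrak C^2+d^2/\varepsilon^2M_*^2\big).$$

*If $M_*<0$, then $\mathbf S_\tau=\widetilde O(d^2/|M_*|)$ and $\tau=\widetilde O(d^2/M_*^2)$.*

This learner is designed to minimise violation, and its stopping time bound exceeds that of FAST when $\mathfrak C$ is large. The reduction in cost can be substantial even without an assumption on $q$.

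**Corollary 12.** *Let $\mathcal A$ be the unit ball of $\mathbb R^d$, let $\nu$ be uniform, and let $M_*>0$. Then $\mathfrak C=\widetilde O(m^{3/2}\sqrt d/M_*)$. Conversely, let $d\ge512$ and $M_*\in(0,1]$. Every learner has an instance with $m=1$ and optimal margin $M_*$ on which, with probability at least $1/32$, it either does not return a strictly safe action or incurs cost at least $\sqrt d/CM_*$.*

## 4. Implications for Low-Regret SLBs

Let $\mathrm{OPT}$ be the value of the program, and let $\mathbf R_T:=\sum_{t\le T}(\mathrm{OPT}-\theta_*^\top a_t)_+$. When $\nu(M\ge0)\ge q$, define

$$\mathrm{OPT}_q:=\max\{x:\nu(M(a)\ge0,\ \theta_*^\top a\ge x)\ge q\},\qquad\mathbf R_T^q:=\sum_{t\le T}(\mathrm{OPT}_q-\theta_*^\top a_t)_+.$$

The set in this definition is convex, so the scaffold meets it. This gives the following result (§A.6).

**Theorem 13.** *Each of the following can be ensured with probability at least $1-\delta$, simultaneously for all $T$.*

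*(a) Given $q$ and an action with margin at least a known $g>0$: $\ \mathbf S_T=0$ and $\mathbf R_T^q=\widetilde O(k\sqrt T/g)$.*

*(b) Given only $q$, with $M_q>0$: $\ \mathbf S_T=\widetilde O(k^2/M_q)$ and $\mathbf R_T^q=\widetilde O(k\sqrt T/M_q)$.*

*(c) Given neither, with $M_*>0$: $\ \mathbf S_T=\widetilde O(\mathfrak C)$ and $\mathbf R_T=\widetilde O(d\sqrt T/M_*+d^2\mathfrak C^2)$.*

**Comparison to Hard Enforcement Methods.** For uniform $\nu$, the safe set has mass at least $(g/2)^d$. Shrinking it by a factor of $T$ about an optimum shows that $\mathrm{OPT}_q\ge\mathrm{OPT}-2/T$ for $q=(g/2T)^d$. Part (a) thus contains the known $\widetilde O(d\sqrt T/g)$ bound. Part (c) replaces the $\widetilde O(d^3/M_*)$ risk of Gangrade et al. (2025, Cor. 10) by $\widetilde O(\mathfrak C)$, at the price of computation and a longer initial period.

**Unconstrained Bandits.** With a single constraint identically equal to one, part (a) gives quantile regret $\widetilde O(\log(1/q)\sqrt T)$ for stochastic linear bandits on any convex body.

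## 5. Conclusion

The minimax safety cost of finding a feasible action is, up to logarithms, the squared log-rarity of safe actions divided by their margin. This holds on every convex domain, and the same substitution of $\log(1/q)$ for $d$ carries over to regret. It remains open whether the optimal exponent can be attained in polynomial time, and whether the factors of $\log d$ can be removed.

## Impact Statement

This work is theoretical. Its guarantees concern the mean values of linear constraints, and they allow some unsafe actions during the search.

## A. Analysis of FASE

### A.1. Proof of the Estimation Bounds

*Proof of Lemma 4.* Set $N:=\lceil128(J+3)^2K\iota/v^2\rceil$.

*Chains.* For each address prefix that occurs in $\mathcal Z$, fix a representative in $\mathcal Z$ with that prefix. For $0\le j\le J+1$, let $\pi_j(a)$ be the representative of the first $j$ letters of the address of $a$, and let $\pi_{J+2}(a):=a$. The root $\pi_0$ does not depend on $a$, and

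$$a=\pi_0+\sum_{j=0}^{J+1}\big(\pi_{j+1}(a)-\pi_j(a)\big).$$

Let $\mathcal D_j$ be the set of values of the $j$th difference. Its two endpoints share $z_0,\dots,z_{j-1}$, so $\mathcal D_j\subset F_j$. For $j\le J$, the difference is determined by $z_0,\dots,z_j$, so $\log|\mathcal D_j|\le I_j:=\sum_{i\le j}\log|\mathcal N_i|$.

*Designs.* Fix $j$, and let $D:=\dim\operatorname{span}\mathcal D_j$. Levels with $D=0$ need no samples. Otherwise, work within this span, and note that $N\ge2D$. We use the exchange argument of Fedorov (1972). Choose $u_1,\dots,u_N\in\mathcal D_j$ so that the determinant of $V:=\sum_tu_tu_t^\top$ is within a factor $1+D/N$ of its supremum.

The numbers $u_t^\top V^{-1}u_t$ sum to $D$, so one of them is at most $D/N$. Replacing that $u_t$ by any $u\in\mathcal D_j$ multiplies the determinant by

$$(1+u^\top V^{-1}u)(1-u_t^\top V^{-1}u_t)+(u^\top V^{-1}u_t)^2.$$

This factor is at most $1+D/N$. Hence $u^\top V^{-1}u\le4D/N$ for all $u\in\mathcal D_j$.

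*Errors.* For each $u_t$, play both of its endpoints and subtract the observations. Estimate each of the $m+1$ unknown linear functions by least squares. The design is fixed before these plays, so the error at $u$ is $\langle V^{-1/2}u,\zeta\rangle$, where $\langle e,\zeta\rangle$ is subGaussian with variance proxy 2 for each unit vector $e$.

For $j\le J$, take a union bound over $\mathcal D_j$ and the $m+1$ functions. Except with probability $\xi/(J+3)$, all squared errors are at most $16D(I_j+\iota)/N\le16K\iota/N$.

For $j=J+1$, take instead a union bound over a $1/2$-net of the unit sphere, of size at most $5^D$. With the same confidence, $\|\zeta\|^2\le16(2D+\iota)$ for every function. All squared errors are then at most $64D(2D+\iota)/N\le128K\iota/N$.

Finally, play $\pi_0$ for $N$ rounds and average. With the same confidence, the squared errors are at most $2\iota/N$.

Each of the $J+3$ terms thus has error at most $v/(J+3)$, and we add their estimates. The total number of rounds lies between $N$ and $(2J+5)N$. On a fixed address only the last term varies, and it is affine in $a$. □

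*Proof of Lemma 10.* By concavity, $M(a)\ge-8v$ implies $M(\bar a)\ge-8v(1-\lambda)+\lambda g=0$.

The points $\bar a$ are nodes of the scaffold with centre $\bar o$, sets $(1-\lambda)\mathcal N_j$ and the same subspaces, which has the same complexity. Apply Lemma 4 to them with accuracy $v':=(1-\lambda)v/2$, noting that $1/v'=2/v+16/g$. Estimate the values at $a_{\mathsf{safe}}$ to accuracy $g/16$ by averaging. Give each step failure probability $\xi/2$.

Since $a=(\bar a-\lambda a_{\mathsf{safe}})/(1-\lambda)$, the induced estimate at $a$ has error at most $v/2+(8v/g)(g/16)=v$. □

### A.2. Proof of the Covering Bound

Throughout this section, $\nu$ is as in Lemma 6. We first show that a log-concave law close to $\nu$ has few directions of unusual variance.

**Lemma 14.** *Let $Q$ be log-concave with covariance $\Sigma$, and let $W$ be a subspace of dimension $s$.*

1. *If $u^\top\Sigma u\le\alpha^{-2}$ for all unit $u\in W$, then $\mathrm{KL}(Q\|\nu)\ge s$.*
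2. *If $u^\top\Sigma u=c\ge\alpha^2$ for all unit $u\in W$, then $\mathrm{KL}(Q\|\nu)\ge s(\sqrt c/\alpha-\frac12\log c)$.*

*Proof.* Let $e^{-V}$ be the density of the marginal of $\nu$ on $W$. It is isotropic and log-concave. Let $Y$ follow the marginal of $Q$ on $W$. By data processing,

$$\mathrm{KL}(Q\|\nu)\ge\mathbb EV(Y)-h(Y).$$

For the first claim, Lemma 1 gives $V\ge-s\log\kappa$. Also $h(Y)\le\frac s2\log(2\pi e/\alpha^2)$. By the definition of $\alpha$, the difference is at least $s$.

For the second claim, put $h_0:=\frac s2\log(2\pi e)$ and $t:=\alpha/\sqrt c\le1$. By Jensen's inequality, $V(0)\le\int Ve^{-V}\le h_0$. The vector $tY$ has covariance $\alpha^2I$. Nonnegativity of divergence and Lemma 1 give

$$\mathbb EV(tY)\ge h(tY)\ge s\log(\alpha/\kappa)=s+h_0.$$

Convexity gives $\mathbb EV(tY)\le t\,\mathbb EV(Y)+(1-t)h_0$. Therefore $\mathbb EV(Y)\ge s/t+h_0$. Subtracting $h(Y)\le h_0+\frac s2\log c$ concludes the proof. □

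**Lemma 15.** *There is a universal $c_0$ such that every $b\in\mathcal C_r$ is the mean of a log-concave law $Q$ with $\mathrm{Cov}(Q)\preceq c_0I$ and $\mathrm{KL}(Q\|\nu)\le2r$.*

*Proof.* For $c\ge1$, $y\in\mathbb R^n$ and $B\succeq0$, define

$$\Psi_c(y,B):=-\log\int e^{\,y^\top(x-b)-\frac12(x-b)^\top B(x-b)}\,\nu(dx)-\frac c2\operatorname{tr}B,$$

and let $\psi(c):=\sup_{y,B}\Psi_c(y,B)$.

*The supremum is attained.* The point $b$ is the mean of a density on the convex support of $\nu$, so it is interior to that support. The density of $\nu$ is therefore bounded below on a ball about $b$ of radius $2t$, for some $t\le1/4$. Restrict the integral to the ball of radius $t/2$ about $b+\frac32t\,y/\|y\|$, using any direction if $y=0$. This gives

$$\Psi_c(y,B)\le C_{\nu,b}-t\|y\|-\tfrac38\operatorname{tr}B.$$

Since $\Psi_c$ is continuous, it has a maximiser $(y,B)$.

*Optimality conditions.* Let $Q_c$ be the law whose density with respect to $\nu$ is proportional to the integrand at the maximiser. It is log-concave. Stationarity in $y$ says that its mean is $b$. The gradient in $B$ is $\frac12(\Sigma-cI)$, where $\Sigma:=\mathrm{Cov}(Q_c)$. Optimality over the semidefinite cone gives

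$$\Sigma\preceq cI,\qquad(cI-\Sigma)B=0.$$

In particular $\operatorname{tr}(B\Sigma)=c\operatorname{tr}B$, and so $\mathrm{KL}(Q_c\|\nu)=\psi(c)$.

*Large $c$.* If $c$ exceeds the squared diameter of the support, then $\Sigma\prec cI$, and so $B=0$. Applying the Donsker–Varadhan inequality to a law that witnesses $b\in\mathcal C_r$ then gives $\psi(c)\le r$.

*Doubling $c$.* Let $W:=\operatorname{range}B$ and $s:=\dim W$. On $W$ we have $\Sigma=cI$. Suppose that $Bu=\beta u$, with $\|u\|=1$ and $\beta>0$. The marginal density of $Q_c$ along $u$ is $e^{-\beta x^2/2}$ times a log-concave function, so its variance $c$ is at most $1/\beta$. Hence $c\operatorname{tr}B\le s$, and

$$\psi(2c)\ge\Psi_{2c}(y,B)=\psi(c)-\frac c2\operatorname{tr}B\ge\psi(c)-\frac s2.$$

Choose $c_0\ge49\alpha^2$ so that $\log c\le\sqrt c/\alpha$ for all $c\ge c_0$. For such $c$, Lemma 14 gives $\psi(c)\ge s\sqrt c/2\alpha$. Therefore

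$$\psi(2c)\ge(1-\alpha/\sqrt c)\,\psi(c).$$

Iterating from $c_0$ until $c$ is large yields

$$r\ge\psi(c_0)\prod_{i\ge0}\Big(1-\frac{2^{-i/2}}7\Big)\ge\frac{\psi(c_0)}2.$$

Take $Q=Q_{c_0}$. □

*Proof of Lemma 6.* Put $\Delta:=16\Lambda\sqrt{c_0r}$ and $N:=\lfloor4e^{4r}\rfloor+1\le e^{6r}$. Suppose that $b_1,\dots,b_N\in\mathcal C_r$ are pairwise more than $\Delta$ apart. Let $Q_i$ be the law given by Lemma 15 for $b_i$, and define the gauge

$$p_i(x):=\max_{j\ne i}\frac{|\langle x,b_j-b_i\rangle|}{\|b_j-b_i\|}.$$

By Lemma 2 and the Gaussian maximal inequality,

$$\mathbb E_{Q_i}p_i(X-b_i)\le\Lambda\sqrt{2c_0\log(2N)}\le\Delta/4.$$

The set $\mathcal V_i:=\{x:p_i(x-b_i)<\Delta/2\}$ therefore has $Q_i(\mathcal V_i)\ge1/2$. Its points are strictly closer to $b_i$ than to any other $b_j$, so the sets $\mathcal V_i$ are disjoint. Some $i$ thus has $\nu(\mathcal V_i)\le1/N$. By data processing,

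$$2r\ge\mathrm{KL}(Q_i\|\nu)\ge\tfrac12\log N-\log2.$$

This contradicts $N>4e^{4r}$. A maximal $\Delta$-separated subset of $\mathcal C_r$ consequently has fewer than $N$ points, and the balls of radius $\Delta$ about them cover $\mathcal C_r$. □

### A.3. Analysis of the Random Scaffold

*Proof of Theorem 7.* Affine maps preserve scaffolds. We may therefore identify the affine subspace that carries $\nu$ with $\mathbb R^n$, make $\nu$ isotropic, intersect $\mathcal S$ with this subspace, and take $o=0$.

*Decomposition.* Let $1\le r\le k$. Mixing a law with $\nu$, and using convexity of divergence, gives $\mathcal C_k\subset(k/r)\mathcal C_r$. By Lemma 6, for each $0\le j\le J$, the set $\mathcal C_k$ has a net of size at most $e^{6\cdot2^j}$ and radius $C\Lambda k2^{-j/2}$. The Donsker–Varadhan inequality and the bound $\mathbb Ee^{X/C}\le2$ give $\|b\|\le Ck$ for all $b\in\mathcal C_k$.

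For $b\in\mathcal C_k$, let $b_j$ be a nearest point of the $j$th net. Put $b_{-1}:=0$, $b_{J+1}:=b$ and $u_j:=b_j-b_{j-1}$. Then

$$b=\sum_{j=0}^{J+1}u_j,\qquad\|u_j\|\le R_j:=C\Lambda k2^{-j/2}.$$

For $j\le J$, the vector $u_j$ ranges over a set $\mathcal U_j$ of at most $e^{9\cdot2^j}$ points as $b$ varies.

*Construction.* Let $D_j:=2+\lceil16\alpha^2\Lambda^2(J+2)R_j^2\rceil$. Draw independent standard Gaussian matrices $G_j\in\mathbb R^{n\times D_j}$ for $0\le j\le J+1$, and $H\in\mathbb R^{n\times(2k+2)}$. Define the sketches

$$\mathsf s_j(u):=\frac{\|u\|^2}{\|G_j^\top u\|^2}\,G_jG_j^\top u,\qquad\mathsf s_j(0):=0,$$

and set

$$\mathcal N_j:=\{0\}\cup\mathsf s_j(\mathcal U_j),\qquad F_j:=\operatorname{range}H+\sum_{i\ge j}\operatorname{range}G_i.$$

The origin is a node. We show that some node lies in $\mathcal S$ with probability at least $1/2$.

*The target.* Let $Q:=\nu(\cdot\,|\,\mathcal S)$ have mean $b$ and covariance $\Sigma$. It is log-concave, and $\mathrm{KL}(Q\|\nu)\le k$, so $b\in\mathcal C_k$. Since $b$ is interior to $\mathcal S$, the Minkowski functional $p$ of $\mathcal S-b$ is a gauge. As $p(X-b)\le1$ under $Q$, Lemma 2 gives $\mathbb Ep(\Sigma^{1/2}G)\le\Lambda$.

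Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $\alpha^{-2}$. By Lemma 14, $s:=\dim W\le k$. Moreover $P_{W^\perp}\preceq\alpha^2\Sigma$. It follows that

$$\mathbb Ep(Z)\le\alpha\Lambda t\quad\text{for every centred Gaussian }Z\text{ with }\mathrm{Cov}(Z)\preceq t^2P_{W^\perp}.\tag{1}$$

*The sketching error.* Take the pieces $u_j$ of this $b$, omitting any that vanish. The vector $\omega_j:=G_j^\top u_j/\|u_j\|$ is standard Gaussian in $\mathbb R^{D_j}$, and is independent of $P_{u_j^\perp}G_j$. Further,

$$\mathsf s_j(u_j)-u_j=\frac{\|u_j\|}{\|\omega_j\|^2}\,P_{u_j^\perp}G_j\omega_j.$$

Given the $\omega_j$, the total error $\zeta:=\sum_j(\mathsf s_j(u_j)-u_j)$ is therefore a centred Gaussian with covariance at most $\eta^2I$, where $\eta^2:=\sum_j\|u_j\|^2/\|\omega_j\|^2$. Since $\mathbb E\|\omega_j\|^{-2}=1/(D_j-2)$,

$$\mathbb E\eta^2\le(4\alpha\Lambda)^{-2}.$$

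*Correcting the thin directions.* The set $\mathcal S$ may be very thin along $W$, so we cancel the error there exactly. Let $y$ be the minimum-norm solution of $P_WHy=P_W\zeta$, with $y=0$ if $s=0$. In an orthonormal basis of $W$, the matrix $P_WH$ is an $s\times(2k+2)$ standard Gaussian matrix, independent of $\zeta$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\|y\|^2=\frac{\mathbb E\|P_W\zeta\|^2}{2k+1-s}\le\frac{s\,\mathbb E\eta^2}{k+1}\le\mathbb E\eta^2.$$

Now consider

$$x:=\sum_{j=0}^{J+1}\mathsf s_j(u_j)-Hy=b+P_{W^\perp}\zeta-P_{W^\perp}Hy.$$

Given the $\omega_j$, the vector $P_{W^\perp}\zeta$ satisfies the hypothesis of (1) with $t=\eta$. Given $\zeta$ and $P_WH$, the vector $-P_{W^\perp}Hy$ satisfies it with $t=\|y\|$. By subadditivity of $p$,

$$\mathbb Ep(x-b)\le\alpha\Lambda(\mathbb E\eta+\mathbb E\|y\|)\le1/2.$$

By Markov's inequality, $x\in\mathcal S\subset\mathcal A$ with probability at least $1/2$. On this event, $x$ is a node with address $(\mathsf s_j(u_j))_{j\le J}$.

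*Confidence and complexity.* Take $N:=\lceil\log_2(1/\delta)\rceil$ independent copies. At each level, take the union of their sets $\mathcal N_j$ and the sum of their subspaces $F_j$. The resulting scaffold contains the nodes of every copy, so it misses $\mathcal S$ with probability at most $\delta$. It satisfies

$$\dim F_j\le CN\Lambda^4(J+2)k^22^{-j},\qquad\sum_{i\le j}\log|\mathcal N_i|\le CN2^j.$$

Multiplying these bounds for $j\le J$, and squaring the first for $j=J+1$, gives the stated bound on $K$. □

### A.4. Adapting to Unknown $q$

*Proof of Theorem 11.* Create one copy of FASE, with $\varepsilon=1/2$, for each power of two $k<d$, using the scaffold of Theorem 7. Create another, labelled $k=d$, on the trivial scaffold. Execute their phases in increasing order of the *index* $k^2/v$.

Drop a copy with $k<d$ if it reports no safe node. Declare infeasibility if the copy with $k=d$ does so. As soon as any copy returns a pair $(a_{\mathsf{safe}},g)$, start a second stage. This stage runs FASE on the trivial scaffold with the required $\varepsilon$, estimating through Lemma 10.

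Divide $\delta$ among $O(\log 2d)$ events. We may then assume that all estimates are accurate, and that scaffold $k$ meets $\{M\ge M_{e^{-k}}\}$ for each $k<d$. By Lemma 5, a first-stage phase lasts $\widetilde O(k^2/v^2)$ rounds and costs $\widetilde O(k^2/v)$.

*Infeasible case.* Every copy has $\bar M\le M_*<0$. Hence none returns an action, and each executes only phases with $v\ge|M_*|/4$. Summing over copies and phases gives the bounds.

*Feasible case.* A copy with $\bar M>0$ returns an action at an index of at most $8k^2/\bar M$. For the copy $k=d$, this is $8d^2/M_*$. Now take any $q$ with $M_q>0$. If its $k$ is below $d$, the corresponding copy has $\bar M\ge M_q$, and returns by index $32\log^2(e/q)/M_q$. If its $k$ is at least $d$, this last quantity is at least $8d^2/M_*$.

The first stage thus ends by index $32\mathfrak C$. It costs $\widetilde O(\mathfrak C)$, and it lasts $\widetilde O(\mathfrak C^2)$ rounds because $k^2/v^2\le(k^2/v)^2$. At its end, $g=U-2v\ge U/2$, so $g\ge2v\ge1/(16\mathfrak C)$.

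By Lemmas 5 and 10, the second stage plays only safe actions. It returns a certificate of at least $(1-\varepsilon)M_*$ within $\widetilde O(d^2/g^2+d^2/\varepsilon^2M_*^2)$ rounds. □

*Proof of the upper bound in Corollary 12.* If $m>d/4$, use $\mathfrak C\le d^2/M_*$. Otherwise, let $E$ be an $m$-dimensional subspace containing the rows of $\Phi_*$, and choose $a_*\in E$ with margin $M_*$.

Under $\nu$, the projection $y=P_Ea$ has density proportional to $(1-\|y\|^2)^{(d-m)/2}$, and $\mathbb E\|y\|^2\le m/d$. The ball of radius $R:=\sqrt{2m/d}$ in $E$ thus has mass at least $1/2$. The density varies on this ball by a factor of at most $e^{2m}$.

This ball contains the ball of radius $RM_*/4$ about $Ra_*/2$, on which the margin is at least $RM_*/4$. Hence $M_q\ge RM_*/4$ for $q=\frac12e^{-2m}(M_*/4)^m$. Therefore $\mathfrak C\le Cm^{3/2}\sqrt d\log^2(e/M_*)/M_*$. □

### A.5. Proof of the Lower Bounds

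*Proof of Theorem 9.* We choose affine functions $x_1,\dots,x_s$ on $\mathcal A$, and index instances by $\sigma\in\{\pm1\}^s$. The main constraint is

$$4\gamma\,o_\sigma(a)-2\gamma\ge0,\qquad o_\sigma(a):=\frac1s\sum_j\sigma_jx_j(a).$$

Its value is at least $\gamma$ on $\mathcal B_\sigma:=\{a:\forall j,\ \sigma_jx_j(a)\in[3/4,1]\}$.

*Instances for (a).* Let $x_j$ be $9\sqrt s$ times the $j$th isotropic coordinate of $\nu$. An isotropic log-concave density on $\mathbb R^s$ is at least $2^{-8s}$ on the ball of radius $1/9$ (Lovász & Vempala, 2007, Thm. 5.14). Hence $\nu(\mathcal B_\sigma)\ge(9216\sqrt s)^{-s}$. Take the largest $s$ for which this bound is at least $q$. Then $k/(C\log k)\le s\le n$.

Add the $2s$ constraints $\gamma+\beta(1\pm x_j(a))\ge0$. Their values are also at least $\gamma$ on $\mathcal B_\sigma$, so $M_q\ge\gamma$. Let $R\ge2$ bound all $|x_j|$ on $\mathcal A$. Choose $\beta>0$ and $\gamma_0\le\beta/R^2$ small enough that all rows have norm at most one. Call an action *remote* if $\max_j|x_j(a)|>2$. Playing a remote action costs at least $\beta/2\ge2\gamma$.

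*Instances for (b).* Take $s:=\lfloor\log(1/q)/\log8\rfloor$, and let

$$\mathcal A=\{3^{-1/2}\}\times[-(3s)^{-1/2},(3s)^{-1/2}]^s\times[-(3d)^{-1/2},(3d)^{-1/2}]^{d-s-1}.$$

Set $x_j(a):=\sqrt{3s}\,a^{j+1}$, and use only the main constraint. Its squared norm is $60\gamma^2\le1$, and $\nu(\mathcal B_\sigma)=8^{-s}\ge q$. No action is remote.

*Safety cost.* Let $T:=\lfloor(s/200\gamma)^2\rfloor$, which is positive under our assumptions. Suppose that, for every $\sigma$, the learner succeeds with $\mathbf S_\tau\le\gamma T/2$ with probability at least $9/10$. Call such a run *good*.

Modify the learner in two ways. After stopping, it repeats its output. In case (a), after $\lfloor\gamma T/\beta\rfloor$ remote plays, it replaces further remote actions by the mean of $\nu$. The second change never affects a good run.

Flipping $\sigma_j$ shifts the mean feedback by $8\gamma|x_j(a_t)|/s$. Over $T$ rounds, $\sum_tx_j(a_t)^2\le5T$, since remote rounds contribute at most $R^2\gamma T/\beta\le T$. The two laws of the run therefore have divergence at most $160\gamma^2T/s^2$. By Pinsker's inequality, their total variation distance is at most $0.045$.

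Let $\bar x_j\in[-2,2]$ be the average of $x_j(a_t)$ over $t\le T$, with remote rounds counted as zero. Put $\bar o:=\frac1s\sum_j\sigma_j\bar x_j$. For uniform $\sigma$, the total variation bound gives $\mathbb E[\sigma_j\bar x_j]\le0.09$, so $\mathbb E\bar o\le0.09$.

On the other hand, the first $T$ rounds cost at least $T(2\gamma-4\gamma\bar o)$. A good run thus has $\bar o\ge3/8$. Hence

$$\mathbb E\bar o\ge\tfrac9{10}\cdot\tfrac38-\tfrac1{10}\cdot2>0.13,$$

a contradiction. Substituting $s$ into $\gamma T/2$ gives both cost bounds.

*Stopping time.* In case (b), apply the same total variation bound to $x_j(a_{\mathsf{out}})\mathbb 1\{\tau\le T\}\in[-1,1]$. This gives $\mathbb E[o_\sigma(a_{\mathsf{out}})\mathbb 1\{\tau\le T\}]\le0.045$. Success by time $T$ with probability $9/10$ would make this expectation at least $0.45-0.1$, a contradiction. □

*Proof of the lower bound in Corollary 12.* Let $\Phi_*=M_*\sigma^\top/\sqrt d$, with $\sigma$ uniform on $\{\pm1\}^d$. Halt the run when the learner stops, or when $\sum_t\|a_t\|$ first reaches $d/512M_*^2$. Let $\mathbb P$ be the joint law of $\sigma$ and the halted run. Let $\mathbb P_0$ be the corresponding law when the feedback is pure noise.

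Under $\mathbb P_0$, the run is independent of $\sigma$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{M_*^2}{2d}\,\mathbb E_0\sum_t\|a_t\|^2\le\frac1{1024}+\frac1{2d}\le\frac1{512},$$

and the total variation distance is at most $1/32$.

Condition on the run under $\mathbb P_0$. If it never halts, the learner returns nothing. If the learner stops before the threshold, its output is strictly safe with probability at most $1/2$, by symmetry.

Otherwise, let $Z:=\sum_t(-\Phi_*a_t)_+$ and $z:=(M_*/\sqrt d)\sum_t\|a_t\|\ge\sqrt d/512M_*$. Khintchine's inequality gives $\mathbb EZ\ge z/\sqrt8$, and Minkowski's inequality gives $\mathbb EZ^2\le z^2/2$. By the Paley–Zygmund inequality, $Z\ge z/\sqrt{32}$ with probability at least $1/16$.

The claimed bad event thus has probability at least $1/16$ under $\mathbb P_0$, and at least $1/32$ under $\mathbb P$. It has at least this probability for some fixed $\sigma$. □

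### A.6. Proof of Regret Bounds for Safe Linear Bandits

*Proof of Theorem 13.* Suppose that a scaffold of complexity $K$ has a safe node $a^\circ$ with reward $\rho^\circ$, and that $M(a_{\mathsf{safe}})\ge g$. We give a method with zero risk and regret $\widetilde O(\sqrt{KT}/g)$ against $\rho^\circ$.

*The method.* Maintain a set $\mathcal Z$, initially all nodes. Maintain also a safe *incumbent* and a lower bound $\rho$ on its reward, initially $a_{\mathsf{safe}}$ and $-1$. In the phase with accuracy $v=2^{-\ell}$, obtain estimates through Lemma 10, with the confidence schedule of Algorithm 1. Then proceed as follows.

1. Delete the nodes with $\hat M<-v$.
2. If nodes remain, let $a$ maximise $\hat r$ among them. If $\hat r(a)-17v/g>\rho$, set $\rho$ to this value and make $\bar a$ the incumbent.
3. Delete the nodes with $\hat r<\rho-v$. If $\mathcal Z$ is now empty, play the incumbent forever.

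*Invariants.* Assume that all estimates are accurate. A new incumbent is safe, because $M(a)\ge-2v$. Its reward is at least $\hat r(a)-v-2\lambda\ge\hat r(a)-17v/g$. So $\rho$ remains a valid lower bound.

Step 1 never deletes $a^\circ$. If step 3 deletes it, then $\rho>\rho^\circ$ from that time on. In particular, the incumbent has no regret when $\mathcal Z$ is empty. If instead $a^\circ$ is present in step 2, that step ensures $\rho\ge\rho^\circ-18v/g$. This last inequality therefore holds after every phase.

The survivors of a phase thus have margin at least $-2v$, and reward at least $\rho-2v\ge\rho^\circ-20v/g$. So at the start of the phase with accuracy $v$, every $a\in\mathcal Z$ has margin at least $-4v$ and regret at most $40v/g$. Both bounds are trivial in the first phase. Every played action $\bar a$ is consequently safe, and has regret at most $56v/g$.

*Summation.* A phase lasts at least $v^{-2}$ rounds, so $O(\log 2T)$ phases begin by time $T$. The plays of $a_{\mathsf{safe}}$ and the phases with $v>g$ occupy at most $\min(T,\widetilde O(K/g^2))=\widetilde O(\sqrt{KT}/g)$ rounds, each with regret at most 2. The remaining plays of each other phase contribute at most

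$$\frac{56v}g\min\big(T,\widetilde O(K/v^2)\big)=\widetilde O(\sqrt{KT}/g).$$

*Conclusion.* For (a), Theorem 7 supplies a safe node with $\rho^\circ\ge\mathrm{OPT}_q$, in a scaffold with $K=\widetilde O(k^2)$.

For (b), first apply Theorem 8 with $\varepsilon=1/2$, which gives $g\ge M_q/2$. This search occupies at most $\min(T,\widetilde O(k^2/M_q^2))=\widetilde O(k\sqrt T/M_q)$ of the first $T$ rounds. Then apply (a).

For (c), first apply Theorem 11 with $\varepsilon=1/2$, which gives $g\ge M_*/2$. This takes $\widetilde O(d^2\mathfrak C^2)$ rounds, since $\mathfrak C\ge1/M_*$. Then run the method above on the trivial scaffold, with $a^\circ$ an optimum of the program.

In each case, divide $\delta$ equally among the steps. □
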